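# The worst-case limiting risk of all-subsets model averaging in semiparametric problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Claeskens & Carroll (2007) obtained the limit distribution of semiparametric model-averaged estimators under local misspecification. We study how large its mean squared error can be for the least favourable parameter of interest, when all subsets of $q$ optional parameters are averaged. Suppose that the truth is within standardized distance $\rho$ of a submodel with $k$ optional parameters. We show that Akaike weights then inflate the full-model mean squared error by a factor of order at most $1+k+\rho^2$, for every $q$ and every nonsingular information matrix. We also give a lower bound, valid for all procedures that do not depend on the parameter of interest. If the average relative risk in the smallest model is to be at most $f$, the best worst-case factor that can be guaranteed for all $q$ and all information matrices is asymptotic to $\rho^2+2k\log(1/f)$, as $f\to0$ with $k\geq1$ fixed. Akaike-type weights with a larger penalty attain it. Raising the weights to any fixed power greater than one allows the factor to be of order $q$. All results concern the Gaussian limit of the estimation problem.

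*Some key words:* Akaike weights; Constrained risk; Frequentist model averaging; Local misspecification; Log-concavity; Minimax lower bound; Oracle inequality; Profile likelihood.

## 1. INTRODUCTION

We consider models with loglikelihood
$$
\sum_{i=1}^n\mathcal L\{Y_i,Z_i,\beta,\theta(X_i)\},
$$
where $\theta$ is an unknown function and $\beta=(\alpha^T,\gamma^T)^T$. The vector $\alpha$ is always fitted, while each of the $q$ components of $\gamma$ is optional. Extending Hjort & Claeskens (2003), Claeskens & Carroll (2007) found the limit distribution of a weighted average of the submodel estimators of a scalar $\mu(\beta)$, called the focus. Their weights are of the type proposed by Buckland et al. (1997) and do not depend on the focus. One averaged fit therefore serves for every question later asked of the data.

Such a fit is more precise than the full model for some foci and less precise for others. Our aim is to bound the loss for the worst focus, and to determine whether another procedure could lose less for the same gain.

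For one normal mean, Bickel (1983) showed that reducing the risk at the origin to a small value $f$ forces a maximum risk of about $2\log(1/f)$; see Armstrong et al. (2025) for recent developments. Leeb & Pötscher (2005) and Yang (2005) describe the related cost of consistent model selection. With many means, Efron & Morris (1972) studied the conflict between average risk and the risk for a single component. Derumigny & Schmidt-Hieber (2023) proved that a small total variance at the origin forces a large bias at sparse vectors. Our lower bound is of this last kind, with the exact leading constant for the risk of the worst focus.

For correlated designs, the closest upper bounds are the oracle inequalities for exponential weights of Leung & Barron (2006), Dalalyan & Salmon (2012) and Rigollet & Tsybakov (2012). These concern the sum of squared errors and use weights flatter than Akaike's. With all subsets they contain a term of order at least $k\log(q/k)$. Bounds that hold for every selection rule also grow with $q$ (Berk et al., 2013).

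We prove an oracle inequality for the worst focus that contains neither $q$ nor any measure of collinearity. We then show that it cannot be improved in order by a procedure with the same gain, that its constants are optimal for fixed $k$ when the gain is large, and that it fails for more concentrated weights.

## 2. DEFINITIONS AND MODEL ASSUMPTIONS

Let $\gamma_{\rm true}=\delta/\sqrt n$. Assume that the semiparametric information matrix is nonsingular, and let $\Sigma$ be the $\gamma\gamma$ block of its inverse. Model $S\subset\{1,\ldots,q\}$ sets $\gamma_j=0$ for $j\notin S$. Let $G_S$ be the projection on to the vectors supported on $S$ that is orthogonal for the inner product $x^T\Sigma^{-1}y$.

For fixed $q$ and under regularity conditions, Claeskens & Carroll (2007, §4) obtain the following joint limits. The full-model estimator of $\delta$ tends to $D\sim N_q(\delta,\Sigma)$. Twice the profile loglikelihood ratio of model $S$ to the smallest model tends to $D^T\Sigma^{-1}G_SD$. An average $\hat\mu$ with limiting weights $c_S(D)$ satisfies
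$$
n^{1/2}(\hat\mu-\mu_{\rm true})\to\Lambda=\Lambda_0+\omega^T(\delta-\tilde\delta),\qquad \tilde\delta=\sum_Sc_S(D)G_SD, \tag{1}
$$
in distribution. Here $\Lambda_0$ is a centred normal variable independent of $D$, and $\omega$ is a vector determined by the focus. They give the details for two models and indicate the extension to all subsets; the parametric version is Theorem 4.1 of Hjort & Claeskens (2003). We take (1) as our starting point, and risk always refers to this limit.

We now standardize. Multiply $D$, $\delta$ and $\tilde\delta$ by $\Sigma^{-1/2}$, multiply $\omega$ by $\Sigma^{1/2}$, and keep the same symbols. Then
$$
D=\delta+W,\qquad W\sim N_q(0,I).
$$
The matrix $G_S$ becomes the orthogonal projection $P_S$ on to the span $V_S$ of the columns of $\Sigma^{-1/2}$ indexed by $S$. Up to an orthogonal transformation, these columns can be any basis of $\mathbb R^q$. For a power $b>0$ and a penalty $\lambda>0$, define
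$$
c_S(D)=\frac{\exp\{b(\|P_SD\|^2-\lambda|S|)/2\}}{\sum_T\exp\{b(\|P_TD\|^2-\lambda|T|)/2\}},\qquad \tilde\delta=\sum_Sc_S(D)P_SD, \tag{2}
$$
where the sums are over all $2^q$ subsets. Akaike weights have $b=1$ and $\lambda=2$.

For any estimator $\tilde\delta$ based on $D$, put
$$
R_{\max}(\delta)=\sup_{\|\omega\|=1}E\{\omega^T(\tilde\delta-\delta)\}^2,\qquad R_{\rm ave}(\delta)=q^{-1}E\|\tilde\delta-\delta\|^2 .
$$
Both equal one for the full model. By (1), the ratio of $E(\Lambda^2)$ to its full-model value is at most $\max\{1,R_{\max}(\delta)\}$ for every focus. The ratio equals $R_{\max}(\delta)$ for a suitable linear function of $\gamma$, since for such foci $\Lambda_0=0$ and $\omega$ is arbitrary. Finally, let
$$
\mathcal C(k,\rho)=\{\delta:\ \|(I-P_S)\delta\|\leq\rho\text{ for some }S\text{ with }|S|\leq k\}.
$$
The $k$ coefficients in $S$ may be arbitrarily large.

## 3. UPPER BOUNDS

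### 3.1. *Introduction*

Draw a model at random with probabilities (2). The main idea is that, when $b\leq1$ and $\delta=0$, the residual of the drawn model is more concentrated in each direction than a standard normal variable, however many models compete. We carry this fact over to a general $\delta$ by comparing each model with its union with a good approximating model. The cost of the comparison is
$$
K(\delta)=b^{-1}\min_S\big\{\|(I-P_S)\delta\|^2+2|S|\log(1+e^{b\lambda/2})\big\}. \tag{3}
$$
The longer proofs are in the Appendix.

### 3.2. *Main results*

**THEOREM 1.** *Let $0<b\leq1$ and $\lambda>0$. For every $q$, $\Sigma$ and $\delta$, the estimator* (2) *satisfies*
$$
R_{\max}(\delta)\leq\{2+K(\delta)^{1/2}\}^2 .
$$

For Akaike weights, $K(\delta)\leq\rho^2+2.63k$ on $\mathcal C(k,\rho)$.

The full model also has a worst-focus risk that is free of $q$, so Theorem 1 is of interest only if averaging gains something. The next result shows that it does, again for every information matrix. Define
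$$
f(\lambda)=\min\big(2/3,\ 9\lambda^{1/2}e^{-\lambda/2}\big).
$$

**THEOREM 2.** *Let $b=1$ and $\lambda\geq2$. For every $q$, $\Sigma$ and $\delta$, the estimator* (2) *satisfies*
$$
R_{\rm ave}(\delta)\leq f(\lambda)+2\{K(\delta)/q\}^{1/2}+3K(\delta)/q .
$$

In particular, when $k+\rho^2=o(q)$, Akaike weights remove asymptotically at least one third of the average risk throughout $\mathcal C(k,\rho)$.

## 4. LOWER BOUNDS AND OPTIMALITY

### 4.1. *Arbitrary procedures*

We now allow any estimator $\tilde\delta$ based on $D$. This includes selection and averaging with any weights in (1) that do not depend on the focus. A gain is required only at $\delta=0$.

**THEOREM 3.** *Fix $k\geq1$, $\rho\geq0$ and $0<f<1$, and put $L=\log(1/f)$. For each $q$ let $\Sigma=I$, and take any estimator with $R_{\rm ave}(0)\leq f$. Define*
$$
R=\liminf_{q\to\infty}\ \sup_{\delta\in\mathcal C(k,\rho)}R_{\max}(\delta).
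$$

(i) *There is a constant $c>0$, depending only on $f$, such that $R\geq c(k+\rho^2)$.*

(ii) *If $f\leq e^{-1}$, then $R\geq\{1-(2f)^{1/2}\}^2\rho^2+k(L^{1/2}-1)^2$.*

(iii) *As $f\to0$ with $k$ fixed, $R\geq\{1-o(1)\}(\rho^2+2kL)$, uniformly in $\rho$ and in the estimators.*

By part (i) with $f=2/3$, the order $k+\rho^2$ for Akaike weights cannot be improved by a procedure with the gain guaranteed in Theorem 2. To compare constants, define
$$
\mathcal P(f,k,\rho)=\sup_{q,\Sigma}\ \inf_{\tilde\delta:\,R_{\rm ave}(0)\leq f}\ \sup_{\delta\in\mathcal C(k,\rho)}R_{\max}(\delta).
$$
The estimators in the infimum may use $\Sigma$, $k$ and $\rho$.

**THEOREM 4.** *For fixed $k\geq1$, as $f\to0$,*
$$
\mathcal P(f,k,\rho)=\{1+o(1)\}\{\rho^2+2k\log(1/f)\},
$$
*uniformly in $\rho\geq0$. The estimator* (2) *with $b=1$ and $\lambda=2L+2\log L$ attains the upper bound for all $q$ and $\Sigma$, without using $k$ or $\rho$. Uniformly in both $k\geq1$ and $\rho$, its worst-case risk is at most $\{2+o(1)\}\mathcal P(f,k,\rho)$.*

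*Proof.* For small $f$ we have $f(\lambda)\leq9\lambda^{1/2}f/L\leq f$, so Theorem 2 shows that the constraint holds. On $\mathcal C(k,\rho)$,
$$
K(\delta)\leq\rho^2+k(\lambda+2\log2).
$$
Theorem 1 therefore bounds the risk by $\{1+o(1)\}(\rho^2+2kL)$, uniformly in $k\geq1$ and $\rho$. Parts (iii) and (ii) of Theorem 3 give the two lower bounds. $\square$

### 4.2. *More concentrated weights*

The power used in Akaike weights is the largest for which a bound free of $q$ is possible.

**THEOREM 5.** *Let $1<b<\infty$ and $\lambda>0$. There are constants $c,C>0$ and, for each sufficiently large $q$, a matrix $\Sigma$ with condition number at most $C$ and a unit vector $\omega$, such that at $\delta=0$ the estimator* (2) *satisfies*
$$
{\rm pr}\big(|\omega^T\tilde\delta|>cq^{1/2}\big)\to1\qquad(q\to\infty).
$$

Since $\|\tilde\delta\|\leq\|D\|$, we always have $R_{\max}(0)\leq q$. Thus $\sup_\Sigma R_{\max}(0)$ has order exactly $q$ for each finite $b>1$.

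## 5. PARTIALLY LINEAR EXAMPLE

Let
$$
Y=Z_1^T\alpha+Z_2^T\gamma+\theta(X)+\varepsilon,
$$
where $\varepsilon\sim N(0,\sigma^2)$ is independent of the covariates. With $\Omega=E\{{\rm cov}(Z\mid X)\}$,
$$
\Sigma^{-1}=\sigma^{-2}(\Omega_{22}-\Omega_{21}\Omega_{11}^{-1}\Omega_{12}).
$$
Every positive definite $\Sigma$ thus occurs in the type of model simulated by Claeskens & Carroll (2007), including the matrices of Theorems 3 and 5. The squared distance in (3) is
$$
\frac n{\sigma^2}\min_{a,g,h}E\{Z_2^T\gamma_{\rm true}-Z_1^Ta-Z_{2,S}^Tg-h(X)\}^2 .
$$
An omitted effect counts only to the extent that neither the fitted covariates nor the unknown function can absorb it.

Suppose that one optional covariate has an effect. By Theorem 1, the limiting root mean squared error with Akaike weights is at most $3.63$ full-model standard errors for every focus. This remains true after any number of irrelevant covariates is added, however strongly correlated, provided that $\Omega$ stays nonsingular.

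Suppose instead that the loglikelihood is computed with a fixed variance $\sigma_0^2<\sigma^2$. The estimators within each model are unchanged, but the Akaike weights now have $b=\sigma^2/\sigma_0^2$ and $\lambda=2/b$. By Theorem 5, any fixed understatement of the variance permits a relative risk of order $q$.

## 6. DISCUSSION

In the normal linear model with known variance, $D$ is exactly normal and our bounds hold in finite samples. There the BIC weights have $b=1$ and $\lambda=\log n$. They give $R_{\rm ave}(0)\leq9(\log n/n)^{1/2}$, and a worst-focus risk of at most $\{1+o(1)\}(\rho^2+k\log n)$ for $k\geq1$. For fixed $k$, Theorem 4 shows that this is asymptotically the smallest guarantee over all $q$ and $\Sigma$ in the Gaussian problem that is compatible with that gain. This quantifies the nonuniformity of BIC discussed by Claeskens & Carroll (2007).

In the semiparametric model we let $n$ tend to infinity first. We have not shown that (1) remains accurate when $q$ grows with $n$, or that finite-sample moments converge.

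For fixed $f$, and hence for Akaike weights themselves, our upper and lower bounds agree only in order. When $k$ grows as $f\to0$, they may differ by a factor of two. The constants in Theorem 5 are poor, so that theorem rules out a general guarantee but says little about moderate $q$. Finally, Theorem 3 does not cover weights chosen separately for each focus.

## APPENDIX

### *Technical details*

*Notation.* Write $\langle F_S\rangle=\sum_Sc_S(D)F_S$ and $r_S=(I-P_S)D$. We use the entropy inequality
$$
E_P(F)\leq{\rm KL}(P,Q)+\log E_Q(e^F), \tag{A1}
$$
where KL is the Kullback–Leibler divergence. It follows from Jensen's inequality.

*Residuals of a randomly drawn model.*

**LEMMA A1.** *Let $0<b\leq1$. For a finite family of orthogonal projections $P_T$ and constants $\pi_T>0$, let $w_T(x)$ be probabilities proportional to $\pi_T\exp(b\|P_Tx\|^2/2)$. If $e$ is a unit vector with $P_Te=0$, then, for $0\leq s<1$,*
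$$
E\big[w_T(W)\exp\{s(e^TW)^2/2\}\big]\leq(1-s)^{-1/2}E\{w_T(W)\}.
$$

*Proof.* The function $\Phi(x)=\log\sum_T\pi_T\exp(b\|P_Tx\|^2/2)$ is even and convex. The conditional mean $g(t)=E\{w_T(W)\mid e^TW=t\}$ is proportional to
$$
\int_{y\perp e}\exp\{-\|y\|^2/2+b\|P_Ty\|^2/2-\Phi(te+y)\}\,dy .
$$
As $b\leq1$, the integrand is log-concave in $(t,y)$, and it is also even. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $g$ is even and log-concave, and so is nonincreasing in $|t|$.

The function $\exp(st^2/2)$ is nondecreasing in $|t|$. By Chebyshev's association inequality, the mean of the product is at most the product of the means. $\square$

Fix $\delta$, and let $S_0$ attain the minimum in (3). Until the end of the proof of Theorem 2, write
$$
k=|S_0|,\qquad\delta_0=P_{S_0}\delta,\qquad\zeta=\delta-\delta_0,\qquad K=K(\delta).
$$
Given $S$, put $T=S\cup S_0$. For a fixed unit vector $\omega$, let $e_T$ be $(I-P_T)\omega$ normalized to length one, or zero if that vector vanishes. Define
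$$
\Delta_S=\|(P_T-P_S)D\|^2,\qquad U_S=(e_T^TD)^2 .
$$

**LEMMA A2.** *If $0<b\leq1$, then $E\langle\Delta_S\rangle\leq K$ and $E\langle\Delta_S+U_S\rangle\leq(1+K^{1/2})^2$.*

*Proof.* Let $c'_T$ denote the weights (2) renormalized over the supersets of $S_0$. Since $\Delta_S=\|P_TD\|^2-\|P_SD\|^2$,
$$
c_Se^{b\Delta_S/2}=e^{b\lambda(|T|-|S|)/2}c_T\leq e^{b\lambda(|T|-|S|)/2}c'_T .
$$
For each $T\supset S_0$, the factors multiplying $c'_T$ sum to $(1+e^{b\lambda/2})^k$ over the sets $S$ with $S\cup S_0=T$.

For such $T$, the difference $\|P_T(\delta_0+W)\|^2-\|P_TW\|^2$ does not depend on $T$. Thus $c'_T(\delta_0+W)=c'_T(W)$. Also $e_T^T\delta_0=0$. Lemma A1 now gives, for $0\leq s<1$,
$$
E_{\delta_0}\big\langle\exp\{b(\Delta_S+sU_S)/2\}\big\rangle\leq(1+e^{b\lambda/2})^k(1-bs)^{-1/2}.
$$

Draw $S$ with probabilities $c_S(D)$. The divergence between the laws of $(D,S)$ under $\delta$ and $\delta_0$ is $\|\zeta\|^2/2$. By (A1),
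$$
E_\delta\langle\Delta_S+sU_S\rangle\leq K-b^{-1}\log(1-bs)\leq K-\log(1-s).
$$
The choice $s=0$ proves the first claim.

For the second, the left-hand side is at least $sE\langle\Delta_S+U_S\rangle$. If $K>0$, take $s=K^{1/2}/(1+K^{1/2})$ and use $\log(1+K^{1/2})\leq K^{1/2}$. If $K=0$, let $s\to0$. $\square$

*Proof of Theorem 1.* We have
$$
\omega^Tr_S=\omega^T(P_T-P_S)D+\|(I-P_T)\omega\|\,e_T^TD .
$$
Since $\|(P_T-P_S)\omega\|^2+\|(I-P_T)\omega\|^2\leq1$, the Cauchy–Schwarz inequality gives $(\omega^Tr_S)^2\leq\Delta_S+U_S$. Now
$$
\omega^T(\tilde\delta-\delta)=\omega^TW-\langle\omega^Tr_S\rangle .
$$
The first term has $L_2$-norm one. By Jensen's inequality and Lemma A2, the second has $L_2$-norm at most $1+K^{1/2}$. $\square$

*Proof of Theorem 2.* With $b=1$, differentiation of (2) gives
$$
{\rm div}\,\tilde\delta=\langle|S|\rangle+\langle\|P_SD\|^2\rangle-\|\tilde\delta\|^2=\langle|S|\rangle+D^T\tilde\delta-\|\tilde\delta\|^2 .
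$$
These functions grow polynomially, so $E(W^T\tilde\delta)=E({\rm div}\,\tilde\delta)$ by the identity of Stein (1981). It follows that $E\|\tilde\delta\|^2=E\langle|S|\rangle+\delta^TE(\tilde\delta)$, and therefore
$$
E\|\tilde\delta-\delta\|^2=E\langle|S|\rangle+E\langle\delta^Tr_S\rangle . \tag{A2}
$$

For the last term, write
$$
\delta^Tr_S=\Delta_S-W^T(P_T-P_S)D+\zeta^Tr_T .
$$
Apply Lemma A2, with $\omega$ parallel to $\zeta$ if $\zeta\neq0$. As $\|\zeta\|^2\leq K$,
$$
E\langle\delta^Tr_S\rangle\leq K+(qK)^{1/2}+K^{1/2}(1+K^{1/2})\leq2K+2(qK)^{1/2}.
$$
It remains to prove that $E\langle|S|\rangle\leq qf(\lambda)+K$. We treat the two terms in the definition of $f(\lambda)$ in turn.

For the bound $2/3$, observe that $\langle|S|\rangle$ is nonincreasing in $\lambda$, so we may use the weights with $\lambda=2$. They are proportional to $\exp(q-|S|-\|r_S\|^2/2)$; let $H$ be the sum of these terms. Retain only the supersets of $S_0$. For them $E\|r_T\|^2\leq q-|T|+\|\zeta\|^2$, so convexity of the logarithm of a sum of exponentials gives
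$$
E(\log H)\geq(q-k)\log(1+e^{1/2})-\|\zeta\|^2/2\geq q\log(1+e^{1/2})-K/2 .
$$
In the other direction,
$$
\log H\leq\langle-\log c_S\rangle+\langle q-|S|\rangle\leq q\log(3/2)+(1+\log2)\langle q-|S|\rangle .
$$
Here we bounded the entropy of the weights by their cross-entropy relative to independent inclusion with probability $2/3$. Since
$$
\frac{\log(1+e^{1/2})-\log(3/2)}{1+\log2}>\frac13,
$$
we obtain $E\langle|S|\rangle\leq2q/3+K/3$.

For the exponential bound, put $Q_S=\|P_SD\|^2-\|P_{S_0}D\|^2$ and $H(\lambda)=\sum_S\exp\{(Q_S-\lambda|S|)/2\}$. Then $H(\lambda)\geq e^{-\lambda k/2}$ and $H(\lambda-2)\leq2^kH'$, where
$$
H'=\sum_{T\supset S_0}\exp\big[\{Q_T-(\lambda-2)(|T|-k)\}/2\big].
$$
By Jensen's inequality,
$$
\langle|S|\rangle\leq\log\langle e^{|S|}\rangle=\log\frac{H(\lambda-2)}{H(\lambda)}\leq k(\lambda/2+\log2)+\log H' .
$$
Under $\delta_0$, $Q_T$ is chi-squared on $|T|-k$ degrees of freedom. Take $s=1-1/\lambda\geq1/2$. Subadditivity of $x^s$ gives
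$$
E_{\delta_0}\{(H')^s\}\leq\{1+\lambda^{1/2}e^{-s(\lambda-2)/2}\}^q\leq\exp(q\lambda^{1/2}e^{3/2-\lambda/2}).
$$
By (A1), $E_\delta(\log H')\leq\|\zeta\|^2+9q\lambda^{1/2}e^{-\lambda/2}$. Finally, $\|\zeta\|^2+k(\lambda/2+\log2)\leq K$. $\square$

*The lower bound.* The proof combines the change of measure of Brown & Low (1996) with a mixture over sparse alternatives, as used for example by Cai & Low (2004). The sharp constant comes from truncating the likelihood ratio.

*Proof of Theorem 3.* We may assume that $R<\infty$ and pass to a subsequence along which the suprema converge to $R$. Fix $0<a<1$, $\tau>0$ and $0<t\leq\infty$. Form $k$ disjoint blocks of $m=\lfloor aq/k\rfloor$ coordinates, leaving $m'=q-km$ others.

Draw $\delta=\xi+\zeta$ as follows, with all choices independent. In block $l$, the vector $\xi$ has one entry $\epsilon_l\tau$, at a uniform position $j_l$ and with a uniform sign $\epsilon_l$. Its other entries are zero. The vector $\zeta$ vanishes on the blocks and has entries $\pm\rho/\sqrt{m'}$ elsewhere, with uniform signs. Thus $\delta\in\mathcal C(k,\rho)$.

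The likelihood ratio of this mixture to $\delta=0$ is a product $B_0B_1\cdots B_k$, with $B_l$ depending on block $l$ and $B_0$ on the remaining coordinates. The factors are independent under $\delta=0$, and
$$
E_0(B_l^2)=1+\frac{\cosh(\tau^2)-1}m\to1\quad(l\geq1),\qquad E_0(B_0^2)=\cosh^{m'}(\rho^2/m')\to1 .
$$

Let $\zeta'$ be an independent copy of $\zeta$. Change measure to $\delta=0$, and use the Cauchy–Schwarz inequality and $E_0\|\tilde\delta\|^2\leq fq$. Under the mixture this gives
$$
E(\zeta^T\tilde\delta)\leq\big[fq\,E\{\zeta^T\zeta'\exp(\zeta^T\zeta')\}\{1+o(1)\}\big]^{1/2}\to\rho^2\{f/(1-a)\}^{1/2},
$$
since the inner expectation equals $\rho^2\sinh(\rho^2/m')\cosh^{m'-1}(\rho^2/m')$.

For the sparse part, define
$$
\ell(x)=e^{\tau x-\tau^2/2}I(x\leq\tau+t),\qquad\psi(x)=\{\ell(x)-\ell(-x)\}/2,\qquad\nu=E\{\psi(W_1)^2\}.
$$
The same argument gives
$$
\begin{aligned}
E\sum_{l=1}^k\epsilon_l\tilde\delta_{j_l}I(\epsilon_lD_{j_l}\leq\tau+t)
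&=E_0\sum_{l=1}^k\ \sum_{j\in\text{block }l}\tilde\delta_j\,\frac{\psi(D_j)}m\prod_{0\leq i\leq k,\ i\neq l}B_i\\
&\leq k(f\nu/a)^{1/2}+o(1).
\end{aligned}
$$
Given $\delta$, the event $\epsilon_lD_{j_l}>\tau+t$ has probability $p_t={\rm pr}(W_1>t)$. Its contribution to $E(\epsilon_l\tilde\delta_{j_l})$ is at most $\tau p_t+(Rp_t)^{1/2}+o(1)$.

The squared norm of the bias $\delta-E_\delta(\tilde\delta)$ is at most $R_{\max}(\delta)$. Project the bias on to the orthogonal vectors $\zeta$ and $\xi$, average over $\delta$ and use Jensen's inequality. This yields
$$
R\geq\rho^2\Big\{1-\Big(\frac f{1-a}\Big)^{1/2}\Big\}_+^2+k\Big\{\tau(1-p_t)-\Big(\frac{f\nu}a\Big)^{1/2}-(Rp_t)^{1/2}\Big\}_+^2 . \tag{A3}
$$

When $t=\infty$, we have $p_t=0$ and $\nu=\sinh(\tau^2)$. Letting $a\to0$ gives $R\geq(1-f^{1/2})^2\rho^2$. Letting $a\to1$, with $\tau$ so small that $f\sinh(\tau^2)<\tau^2$, bounds $R$ below by a positive multiple of $k$. This proves (i). Part (ii) follows with $t=\infty$, $a=1/2$ and $\tau^2=L$.

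For (iii), part (ii) suffices if $\rho>L$. We may therefore assume that $\rho\leq L$ and $R\leq\rho^2+2kL$. Take $a=1/2$, $t=L^{1/4}$ and $\tau=(2L)^{1/2}-t$. Since $0\leq\ell\leq e^{\tau^2/2+\tau t}\leq1/f$ and $E\{\ell(W_1)\}\leq1$, we have $\nu\leq1/(2f)$. Also $p_t\leq\exp(-L^{1/2}/2)$, so $Rp_t\to0$. The last term of (A3) is then at least $\{1-o(1)\}2kL$. $\square$

*Construction for $b>1$.* For subspaces $V_S$ of $\mathbb R^p$, indexed by $S\subset\{1,\ldots,p\}$, put
$$
\Psi(x)=\sum_S\exp\big[-b\{{\rm dist}(x,V_S)^2+\lambda|S|\}/2\big].
$$
We first find one design for which adding a fixed signal to the noise increases the mean of $\log\Psi$. We then link many copies of it.

**LEMMA A3.** *For $1<b<\infty$ and $\lambda>0$, there are an integer $p$, a basis of $\mathbb R^p$ generating the $V_S$, and a vector $h$, such that $E\log\Psi(W+h)>E\log\Psi(W)$.*

*Proof.* By dominated convergence, both means are continuous in the projections on to the $V_S$. It is therefore enough to use a limit of families generated by bases. The set of such limits is closed and is invariant under invertible linear maps. Each limit satisfies $V_S\subset V_T$ for $S\subset T$. We use two operations within this set.

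(a) In a direct sum $E_1\oplus E_2$, multiply the second component by $\epsilon\to0$. A subspace $V$ tends to the sum of its projection on to $E_1$ and $V\cap E_2$.

(b) Given finitely many subspaces, choose generic coordinates, so that each subspace of dimension $i$ projects bijectively on to the first $i$ coordinates. Multiply coordinate $j$ by $\epsilon^j$. Each subspace of dimension $i$ tends to the span $F_i$ of the first $i$ coordinate vectors.

*Step 1: the design.* Let $d$ be a large integer, and set
$$
G=\tfrac12d(b-1-\log b)>0,\qquad u=\{1+e^{b(\lambda-1)/2}\}^{-1},\qquad m=C_0d,\qquad M=\lceil e^{-G/2}u^{-m}\rceil .
$$
The fixed integer $C_0$ is chosen so that $M\geq e^{bd}$. Divide $p=mM$ variables into $M$ groups of size $m$. Let $A=A(S)$ be the set of groups wholly contained in $S$.

Let $z_1=0$, and draw $z_2,\ldots,z_M$ independently from $N_d\{0,(1-1/b)I\}$. The vectors $a_l=(M,z_l)$ span $\mathbb R^{d+1}$ almost surely.

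Start from the coordinate subspaces of $\mathbb R^p$. Apply (a) with $E_2$ spanned by the $M$ group indicator vectors, and then apply (b) within $E_1$. Next map the group indicators to a basis of $\mathbb R^{d+1}\oplus\mathbb R^{M-d-1}$ whose first components are the $a_l$. Apply (a) to this sum and (b) to its second summand. The result is
$$
V_S=F_{|S|-|A|}\oplus{\rm span}(a_l:l\in A)\oplus F_{i(A)},\qquad i(A)\leq|A| .
$$
Take $h=(0,a_1,0)$.

Correspondingly, write $W=\{\xi,(w_0,w),\xi'\}$, with $w\in\mathbb R^d$. Let $\chi_j$ and $\chi'_j$ be the sums of the first $j$ squared entries of $\xi$ and $\xi'$, extending these vectors by independent standard normal variables where needed. With probability tending to one as $d\to\infty$,
$$
\begin{gathered}
\max_{j\leq p}|\chi_j-j|\leq M,\qquad w_0^2+\|w\|^2+\|\xi'\|^2\leq2M,\\
\max\Big(w_0^2,\ \big|\|w\|^2-d\big|,\ \sup_{i\geq1}\chi'_i/i\Big)\leq d^{2/3}.
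\end{gathered} \tag{A4}
$$
The first bound follows from Kolmogorov's inequality, and the norm in the second refers to the unextended $\xi'$. With probability tending to one we also have $\max_l\|z_l\|\,\|w\|\leq M$.

Define
$$
\Psi_*=e^{-b\|W\|^2/2}\sum_{j=0}^p\binom pje^{b(\chi_j-\lambda j)/2},
$$
and let $\pi$ be the distribution on $\{0,\ldots,p\}$ proportional to these summands. On (A4), $\pi$ is at most $e^{bM}$ times the binomial distribution with parameters $p$ and $u$. For $J=\{j:|j/p-u|\leq m^{-1/4}\}$, Hoeffding's inequality gives
$$
\pi(J^c)\leq2\exp(bM-2m^{1/2}M). \tag{A5}
$$

*Step 2: an upper bound without the signal.* By (A4) and (A5), the sets with $|S|\notin J$ contribute at most $e^{bM}\pi(J^c)=o(1)$ to $\Psi(W)/\Psi_*$.

For $j\in J$, the fraction of sets of size $j$ that contain $i$ given groups is at most $y^i$, where $y=(u+m^{-1/4})^m$. Observe that $My=e^{-G/2+o(d)}$. If $\Pi_A$ is the projection on to ${\rm span}(a_l:l\in A)$, then
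$$
\Psi(W)/\Psi_*\leq o(1)+\sum_Ay^{|A|}\exp\big[b\{\|\Pi_A(w_0,w)\|^2+\chi'_{|A|}\}/2\big]. \tag{A6}
$$
When $|A|\leq1$, we have $\|\Pi_A(w_0,w)\|\leq|w_0|+1$. These terms sum to at most $e^{o(d)}$.

For the other terms, let $B$ be the squared length of the projection of a unit vector on to a uniform $i$-dimensional subspace of $\mathbb R^d$, with $B=1$ if $i\geq d$. We claim that
$$
E(e^{bdB/2})\leq2e^Ge^{b(i+1)/2}d^{i/2}. \tag{A7}
$$
This is clear for $i\geq d$. For $1\leq i<d$, $B$ has the beta distribution with parameters $i/2$ and $(d-i)/2$. The inequality $e^{bx}(1-x)\leq e^{b-1}/b$ gives
$$
e^{bdB/2}\leq e^Ge^{b(i+1)/2}(1-B)^{-(d-i-1)/2}.
$$
The last factor has mean
$$
\frac{\Gamma(1/2)\,\Gamma(d/2)}{\Gamma\{(i+1)/2\}\,\Gamma\{(d-i)/2\}}\leq2d^{i/2},
$$
which proves (A7).

Now ${\rm span}(a_l:l\in A)$ is contained in $\mathbb R\oplus{\rm span}(z_l:l\in A)$. The latter span of the $z_l$ is uniformly distributed, with dimension at most $|A|$. Given $W$ satisfying (A4), the terms of (A6) with $|A|\geq2$ therefore have total mean at most
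$$
2e^G\sum_{i\geq2}(My)^id^{i/2}\exp\{b(i+1)/2+b(i+2)d^{2/3}/2\}=e^{o(d)} .
$$
By Markov's inequality,
$$
\log\{\Psi(W)/\Psi_*\}\leq o_P(d). \tag{A8}
$$

*Step 3: a lower bound with the signal.* Consider the sets with $|S|=j+1$, $j\in J$, and $A(S)=\{l\}$. For them,
$$
{\rm dist}(W+h,V_S)^2\leq\|W\|^2-\chi_j-\|w\|^2+\|w-z_l\|^2 .
$$
A uniform set of size $j+1$ contains group $l$ with probability at least $\{(j+1-m)/p\}^m=u^me^{o(d)}$. Given this, it contains another group with probability at most $My$ for large $d$, and $My\to0$. Also $\binom p{j+1}/\binom pj$ is bounded away from zero on $J$. Hence
$$
\Psi(W+h)/\Psi_*\geq\pi(J)\,u^me^{o(d)}e^{b\|w\|^2/2}\sum_{l=2}^Me^{-b\|w-z_l\|^2/2}.
$$
Given $w$, the summands are independent, lie in $[0,1]$ and have mean $b^{-d/2}e^{-\|w\|^2/2}$. Since $M\geq e^{bd}$, the mean of their sum tends to infinity on (A4). By Chebyshev's inequality, the sum exceeds half its mean with probability tending to one. Thus
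$$
\log\{\Psi(W+h)/\Psi_*\}\geq G/2-o_P(d). \tag{A9}
$$

*Step 4: expectations.* By (A8) and (A9), $\log\{\Psi(W+h)/\Psi(W)\}\geq G/4$ with probability tending to one. We also need a bound on the exceptional event. We have $h\in V_T$ whenever $T$ contains the first group. Comparing each $S$ with its union with that group shows that, always,
$$
\log\{\Psi(W+h)/\Psi(W)\}\geq-m\log(1+e^{b\lambda/2}).
$$
Both $G$ and $m$ are fixed positive multiples of $d$. The mean over $W$ and the $z_l$ is therefore positive for large $d$, and some realization of the $z_l$ proves the lemma. $\square$

*Proof of Theorem 5.* Take $p$, $h$ and $\Psi$ from Lemma A3, and let $g>0$ be the difference between its two means. It suffices to treat $q=Np$. Up to $p-1$ further variables can be added in an orthogonal summand, because the weights then factorize.

Let $V_S$ now denote the subspaces for the orthogonal sum of $N$ copies of that design. Write $W=(W^{(1)},\ldots,W^{(N)})$, $h_N=(h,\ldots,h)$, $\omega=h_N/\|h_N\|$ and $w_0=\omega^TW$. Choose $0<\eta<1$ such that $b\eta^2(p+\|h\|^2)\leq g/2$.

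Our design is the image of this sum under
$$
\mathcal T=I-(1-\eta)\omega\omega^T .
$$
Its condition number is bounded independently of $N$. Let $P_S$ project on to $\mathcal TV_S$, and put $x_S=\omega^TP_SW$.

Apply $\mathcal T$ to the point of $V_S$ nearest to $W+h_N$, and apply $\mathcal T^{-1}$ to $P_SW$. Both maps preserve the component orthogonal to $\omega$, so
$$
\begin{aligned}
{\rm dist}(W,\mathcal TV_S)^2&\leq{\rm dist}(W+h_N,V_S)^2+(|w_0|+\eta\|W+h_N\|)^2,\\
{\rm dist}(W,V_S)^2&\leq{\rm dist}(W,\mathcal TV_S)^2+(|w_0|+|x_S|/\eta)^2 .
\end{aligned}
$$
Set $a=\eta\{gN/(2b)\}^{1/2}$. Use the first inequality in the denominator of (2) and the second in the numerator. Then
$$
\log\sum_{S:|x_S|\leq a}c_S\leq\sum_{l=1}^N\log\frac{\Psi(W^{(l)})}{\Psi(W^{(l)}+h)}+\frac b2\big(|w_0|+\eta\|W+h_N\|\big)^2+\frac b2\Big(|w_0|+\frac a\eta\Big)^2 .
$$
By the law of large numbers, the right-hand side is at most $-gN/2+o_P(N)$. Hence $\langle x_S^2\rangle\geq a^2/2$ with probability tending to one.

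It remains to exclude cancellation between positive and negative $x_S$. The derivative of $\bar x=\langle x_S\rangle=\omega^T\tilde\delta$ in the direction $\omega$ is
$$
\langle\|P_S\omega\|^2\rangle+b\big(\langle x_S^2\rangle-\bar x^2\big)\geq0 .
$$
On the set where $\langle x_S^2\rangle\geq a^2/2$ and $|\bar x|\leq a/2$, this derivative is at least $a^2/4$. That set therefore meets each line parallel to $\omega$ in length at most $4/a$, and its probability tends to zero. Thus ${\rm pr}(|\bar x|>a/2)\to1$, and $a$ is a fixed positive multiple of $N^{1/2}$. $\square$
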